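# The Price of Non-Convex Value Sets in Depth-Limited Solving of Zero-Sum Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A subgame of an imperfect-information game can have many optimal value vectors, so a learned value function may have to merge conflicting targets. Kovařík and Lisý justify this step by the convexity of the set of optimal outputs. We determine how far their argument extends. Convexity holds for infoset values at fully mixed ranges, but it fails for history values and for ranges that contain zeros. We then consider all merging rules that are continuous, ignore the order of the targets, and approximately reproduce identical targets. For utilities in $[0,1]$, the best worst-case sup-norm error is exactly $2/9$ for normalized counterfactual best-response values, $1/4$ for history values at fully mixed ranges, and $1/2$ for optimal history or infoset values at arbitrary ranges. The error is the distance from the optimal value vectors, not exploitability.

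## 1 Introduction

Depth-limited solvers such as DeepStack [Moravčík et al., 2017] replace the bottom of the game tree by a neural network trained on solved subgames. Kovařík and Lisý [2019] define the optimal value functions that such a network should approximate, and show that they are not unique. Their Proposition 10 addresses this ambiguity. It states that the admissible outputs form a convex set, so a network that averages correct targets is still correct. The extended version of their paper [Kovařík et al., 2023] poses the convexity of optimal value functions in general as an open problem.

We answer this question in the negative. We also show that Proposition 10 itself is false for some ranges in which a player has probability zero of holding certain hands.

This leaves the possibility that averaging is merely the wrong operation, and that a better loss function or output encoding would restore the guarantee. Our main result rules this out for every continuous, order-independent method that respects identical targets, even one designed for the game at hand. It also gives the exact worst-case error. With utilities in $[0,1]$ and distances in the sup norm, the errors are as follows.

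| Values | Range | Mean of many targets | Best rule, any $n\ge2$ targets |
|---|---|---|---|
| infoset | fully mixed | $0$ (known) | $0$ (known) |
| best-response | arbitrary | $1$ | $2/9$ |
| history | fully mixed | $1$ | $1/4$ |
| history or infoset | arbitrary | $1$ | $1/2$ |

The entries are suprema over games. We approach $2/9$ and $1/4$ by games of growing size, whose value sets contain high-dimensional spheres. The constant $1/2$ is attained at a public state with six histories.

## 2 Background

### 2.1 Ranges and subgames

We use the model of Kovařík and Lisý [2019]. The game $G$ is a finite two-player zero-sum extensive-form game with perfect recall and $u_1\in[0,1]$. We report values for player 1, since the other case is symmetric.

Let $S$ be a public state in which no history precedes another. A **range** $r$ lists the probabilities with which each player and chance play to each $h\in S$. We assume that $S$ is reached with positive probability. The range is **fully mixed** if this holds for every $h\in S$. An (augmented) infoset of player $p$ is **counterfactually reachable** if the opponent and chance play to it with positive probability.

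The game $G(S,r)$ draws $h\in S$ in proportion to its reach probability and then continues as $G$. We write $v_p^\sigma(h)$ for the expected utility below $h$ under a profile $\sigma$, and $V_p^\sigma(I)$ for its average under $p$'s belief over $I$. Beliefs at counterfactually unreachable infosets require a convention, but our results do not depend on its choice.

The set $\mathrm{CROS}(S,r)$ of **compatible root-optimal strategies** consists of the profiles with range $r$ in which each player $p$ maximizes $V_p^\sigma(I)$ at each of their infosets $I\subset S$. For fully mixed $r$, these profiles correspond to the equilibria of $G(S,r)$ [Kovařík and Lisý, 2019, Lemma 7].

### 2.2 Value sets

**Definition 1** (Value sets). The sets of optimal **history**, **infoset**, and **best-response** values are

$$\mathcal V_{\rm hist}:=\{(v_1^\sigma(h))_{h\in S}\mid\sigma\in \mathrm{CROS}(S,r)\},$$

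$$\mathcal V_{\rm inf}:=\{(V_1^\sigma(I))_{I}\mid\sigma\in \mathrm{CROS}(S,r)\},$$

$$\mathcal V_{\rm br}:=\{(\max\nolimits_{\sigma_1}V_1^{\sigma_1,\sigma_2}(I))_{I}\mid\sigma_2\text{ is optimal in }G(S,r)\}.$$

In $\mathcal V_{\rm inf}$, $I$ ranges over all infosets of player 1 in $S$. In $\mathcal V_{\rm br}$, it ranges over the counterfactually reachable ones.

The first two sets are the outputs allowed by Definition 8 of Kovařík and Lisý [2019]. The third consists of the solutions of their Equation (3), with each coordinate divided by its counterfactual reach probability. These are the values used by CFR-D [Burch et al., 2014], and Proposition 10 asserts that $\mathcal V_{\rm br}$ is convex.

**Lemma 2** (Structure of value sets).

(i) $\mathcal V_{\rm br}=f(P)$ for a polytope $P$, where each coordinate of $f$ is a maximum of finitely many affine functions $P\to[0,1]$.

(ii) For fully mixed $r$, $\mathcal V_{\rm hist}=\varphi(P_1\times P_2)$ for polytopes $P_1,P_2$ and a map $\varphi$ into $[0,1]^S$ that is affine in each argument.

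*Proof.* Represent strategies below $S$ by realization plans [Koller et al., 1996]. The optimal plans of player $p$ in $G(S,r)$ form a polytope $P_p$, and $v_1^\sigma(h)$ is affine in each plan. This gives (ii). For (i), take $P=P_2$ and maximize over the pure strategies of player 1. □

Below, $\|\cdot\|$ and $\mathrm{dist}$ refer to the sup norm, and $K^\delta:=\{u\mid \mathrm{dist}(u,K)\le\delta\}$.

## 3 Revisiting convexity

We first isolate the valid part of Proposition 10. We then describe two families of games in which convexity fails.

### 3.1 What averaging preserves

**Proposition 3** (Averages are upper bounds). Let $\nu$ be a convex combination of elements of $\mathcal V_{\rm br}$. Then some $\nu'\in\mathcal V_{\rm br}$ satisfies $\nu'\le\nu$, with equality at every infoset reached under $r$. In particular, for fully mixed $r$, the set $\mathcal V_{\rm br}=\mathcal V_{\rm inf}$ is convex.

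*Proof.* If $\nu=\sum_l\lambda_lf(x_l)$, then $\nu':=f(\sum_l\lambda_lx_l)\le\nu$ by convexity of $f$. For every $x\in P$, the sum $\sum_I\Pr_r[I\mid S]\,f_I(x)$ equals the value of $G(S,r)$. Hence $\nu$ and $\nu'$ have the same weighted sum, which forces equality wherever the weight is positive. □

The original proof identifies best-response values with the dual variables of a linear program. At infosets of weight zero, these variables need only be upper bounds.

### 3.2 Two sources of non-convexity

Let $\Omega$ be a finite set and $\mathcal F$ a finite family of functions on $\Delta(\Omega)$. Assume that each $f\in\mathcal F$ is a maximum of finitely many linear functions with coefficients in $[0,1]$. The **folding game** of $\mathcal F$ proceeds as follows:

- Chance deals player 1 a uniformly random private hand from $\mathcal F\cup\{*\}$.
- Player 1 either folds and receives $1$, or publicly continues to $S$.
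- Player 2 secretly picks an element of $\Omega$. With hand $f$, player 1 picks a linear piece of $f$ and receives its coefficient at that element. With hand $*$, player 1 receives $1$.

We use the range in which only $*$ continues, which is an equilibrium range. Every $x\in\Delta(\Omega)$ is then optimal for player 2. After dropping the constant coordinate of $*$, we get
$$\mathcal V_{\rm br}=\mathcal V_{\rm inf}=\{(f(x))_{f\in\mathcal F}\mid x\in\Delta(\Omega)\}.$$

**Example 4.** Proposition 10 fails for ranges with zeros.

Take $\Omega=\{1,2\}$ and the functions $x_1$ and $\max(x_1,x_2)$. The set $\mathcal V_{\rm br}$ contains $(0,1)$ and $(1,1)$, but not $(\frac12,1)$.

In a **hidden-card game**, the players move simultaneously and their actions determine one of finitely many outcomes. Beforehand, chance draws a uniformly random set $E$ of outcomes and shows it to nobody. Player 1 receives $1$ if the outcome lies in $E$, and $0$ otherwise.

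Let $S$ be the public state after the draw. Its range is fully mixed. Every profile has utility $\frac12$ and is therefore optimal. A profile with outcome distribution $\pi$ has the history values $(\pi(E))_E$, so distances between value vectors are total variation distances.

**Example 5.** The mean of $n=k^2$ optimal vectors can have distance at least $1-2/k$ from the value set. This happens for $\mathcal V_{\rm br}$, and for $\mathcal V_{\rm hist}$ at a fully mixed range.

For $\mathcal V_{\rm br}$, take $\Omega=[n]$ and $f_B(x):=\max_{a\notin B}x_a$ for all $k$-element sets $B\subset[n]$. The mean over the $n$ pure strategies is $1-1/k$ in every coordinate. But for any $x$, the set $B$ of its $k$ largest coordinates has $f_B(x)\le1/k$.

For $\mathcal V_{\rm hist}$, let both players pick from $[n]$, and let the outcome be the pair. The mean over the profiles $(a,a)$ is the uniform distribution on the diagonal. Its distance from a product distribution $x\otimes t$ is
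$$1-\sum\nolimits_a\min(1/n,x_at_a)\ \ge\ 1-\sum\nolimits_a\sqrt{x_at_a/n}\ \ge\ 1-1/k.$$

## 4 Motivation: learning from conflicting targets

Suppose that a training set contains $n$ correct targets $z_1,\dots,z_n$ for the same range. The prediction at this range is then a function of these targets. For squared loss and an unrestricted model, it is their mean.

There are many alternatives. We could minimize $\sum_lL(u,z_l)$ over a compact set of predictions $u$, for any continuous loss $L$ that gives a unique minimizer. We could also encode the targets continuously, average the codes, and decode the result continuously. In each case, the prediction is continuous in the targets and independent of their order. Our lower bounds use only these two properties, together with the requirement that the model fits targets that agree.

## 5 The price of non-convexity

### 5.1 The definition of merging rules

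**Definition 6** (Merging rule). An $n$-ary **merging rule** for $K\subset[0,1]^d$ is a continuous symmetric map $m:K^n\to\mathbb R^d$. It is **$\delta$-accurate** if

$$\mathrm{dist}(m(z_1,\dots,z_n),K)\le\delta\quad\text{and}\quad\|m(z,\dots,z)-z\|\le\delta$$

for all $z_1,\dots,z_n,z\in K$. The **price** of a class of value sets is the infimum of those $\delta$ for which every set in the class has a $\delta$-accurate $n$-ary rule.

The rule may depend on the game and the range, and it need not be efficiently computable.

### 5.2 The exact prices

By Proposition 3, infoset values at fully mixed ranges have price $0$. The following theorem settles the remaining cases.

**Theorem 7** (Exact prices). For every $n\ge2$:

(i) The sets $\mathcal V_{\rm br}$ at arbitrary ranges have price $2/9$.

(ii) The sets $\mathcal V_{\rm hist}$ at fully mixed ranges have price $1/4$. This remains true if the histories in $S$ must be pairs of independently dealt private hands.

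(iii) At arbitrary ranges, the sets $\mathcal V_{\rm hist}$ have price $1/2$, and so do the sets $\mathcal V_{\rm inf}$.

The proof relates merging to the holes of a value set that survive when the set is thickened. Part (ii) of the next lemma is the classical degree argument of Eckmann [1954] and Chichilnisky [1980].

**Lemma 8** (Merging and holes). Let $K\subset[0,1]^d$ be compact and $n\ge2$.

(i) If the inclusion $K\to K^\delta$ is homotopic to a constant, then $K$ has a $(\delta+\varepsilon)$-accurate rule for every $\varepsilon>0$.

(ii) Let $Y$ be a topological $k$-sphere, $k\ge1$. Suppose that $\iota:Y\to K$ and $\rho:K^\delta\to\mathbb R^{k+1}\setminus\{0\}$ are continuous and $\rho\circ\iota$ has degree $\pm1$. Then $K$ has no $\delta$-accurate rule.

*Proof.* (i): Let $H_t:K\to K^\delta$ be a homotopy with $H_0(z)=z$ and $H_1$ constant. By uniform continuity, there is $\gamma>0$ such that $\|z-z'\|\le\gamma$ implies $\|H_t(z)-H_t(z')\|\le\varepsilon$ for all $t$. Define
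$$m(z_1,\dots,z_n):=\tfrac1n\sum\nolimits_lH_t(z_l),\qquad t:=\min\big(1,\mathrm{diam}\{z_1,\dots,z_n\}/\gamma\big).$$
The output is always within $\varepsilon$ of $H_t(z_1)\in K^\delta$, and $m(z,\dots,z)=z$.

(ii): Given a $\delta$-accurate $m$, set $M(y_1,\dots,y_n):=\rho(m(\iota(y_1),\dots,\iota(y_n)))$. By symmetry, $M$ has the same degree $a$ on each factor of $Y^n$. The diagonal represents the sum of the $n$ generators of $\pi_k(Y^n)=\mathbb Z^n$, so $y\mapsto M(y,\dots,y)$ has degree $na$. The segment from $m(z,\dots,z)$ to $z$ lies in $K^\delta$, so this map is also homotopic to $\rho\circ\iota$. Thus $na=\pm1$, which is impossible. □

*Proof of Theorem 7 (iii).* For the upper bound, output the midpoint of the largest and smallest target in each coordinate. The result is within $\frac12$ of every target.

For the lower bound, chance picks uniformly one of the six deals
$$(0,*),\ (0,\circ),\ (1,\circ),\ (2,\circ),\ (3,\circ),\ (4,\circ).$$
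Player 1 sees the first entry and player 2 the second. Player 2 folds or publicly continues to $S$, and under $r$ only $*$ continues. Next, player 1 with hand $0$ picks $a\in\{0,1\}$, while player 2 with hand $\circ$ simultaneously picks $j\in\{0,\dots,4\}$. The other hands have no choice.

Let $c_0,\dots,c_3$ be the corners of $[0,1]^2$ in cyclic order, and $c_4:=c_0$. Player 1 receives:

- $0$ after $(0,*)$, and $(a-j/4)^2$ after $(0,\circ)$;
- the first and second coordinate of $c_j$ after $(1,\circ)$ and $(2,\circ)$, respectively;
- one minus these coordinates after $(3,\circ)$ and $(4,\circ)$, respectively.

Hand $0$ is certain that it faces $*$, so every probability $\alpha$ of playing $a=1$ is optimal. The last four deals have a constant total utility. Hand $\circ$ therefore plays optimally if and only if it mixes over the integers nearest to $4\alpha$. Consequently, the values of $(1,\circ)$ and $(2,\circ)$ always form a point on the boundary of the square. These are also the values of the singleton infosets of hands $1$ and $2$.

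Let $\alpha$ run from $0$ to $1$, pausing at each tie to shift the weight from $j$ to $j+1$. The point goes around the square once. The value of $(0,\circ)$ is $0$ at both ends, so we obtain a closed loop $\iota$ in both $\mathcal V_{\rm hist}$ and $\mathcal V_{\rm inf}$. For $\delta<\frac12$, apply Lemma 8 (ii), where $\rho$ reads the two coordinates and subtracts $(\frac12,\frac12)$. □

Parts (i) and (ii) are proved in the appendix. For the upper bounds, we gradually mix the strategy behind a target with a reference strategy. The target does not determine the values of the mixture, but it confines them to a small box.

For the lower bounds, we cover a sphere by small patches and give each patch its own strategies. Overlapping patches produce identical values, but mixing reveals which patch was used. A contraction with small error must therefore pass through a stage where it commits to a bounded number of patches. This is impossible when the dimension is large.

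### 5.3 The role of the assumptions

Each requirement in Definition 6 is needed for a lower bound. Without continuity, we could return the lexicographically smallest target. Without symmetry, we could return the first one. Without the condition on identical targets, we could ignore the data and return a fixed optimal vector.

Theorem 7 does not say that averaging makes depth-limited CFR exploitable. By Proposition 3, an average errs only by overestimating infosets that are currently unreached. It thus keeps the supergradient property emphasized by Brown et al. [2020]. What fails is the stronger claim that the learned values are close to the values of some optimal profile.

Replacing the mean by a robust estimator, on the other hand, can cause wrong decisions even in the convex case.

**Example 9.** Among rules that apply one symmetric function $T:[0,1]^n\to\mathbb R$ to every coordinate, only the mean is $0$-accurate for all sets $\mathcal V_{\rm inf}$ at fully mixed ranges.

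Fix $y\in[0,1]^n$. Deal player 1 a uniformly random private hand $i\in\mathbb Z_n$, let player 2 pick $j\in\mathbb Z_n$, and pay $y_{i+j}$. The $n$ cyclic shifts of $y$ are optimal vectors, and the rule merges them into the constant vector $T(y)$. However, the coordinates of every optimal vector average to the mean $\bar y$. If player 1 can take a sure payoff strictly between $T(y)$ and $\bar y$ before the deal, the merged values recommend the wrong action.

### 5.4 Topological social choice

Exact merging rules are studied in topological social choice. A connected finite complex admits one if and only if it is contractible [Chichilnisky and Heal, 1983; Weinberger, 2004]. These results are qualitative and do not say which spaces arise from games. The scale at which a hole disappears under sup-norm thickening is the idea behind the filling radius of Gromov [1983]. Its connection to the Vietoris–Rips complexes used in our appendix is developed by Lim et al. [2024].

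On the game-theoretic side, it is well known that the payoff vectors attainable by independent mixing can form a non-convex set (see, e.g., Tu and Juang [2017]). Hidden-card games transfer this phenomenon to optimal values. The concavity and convexity results of Wiggers et al. [2016] concern a different object, the scalar value as a function of beliefs. We are not aware of earlier bounds on the error of general merging rules for value sets.

## 6 Conclusion

We showed that optimal values need not form a convex set once we pass to history values or allow zeros in the range. In both cases, the mean of correct targets can be almost the whole utility range away from every correct output. No continuous symmetric rule that respects identical targets removes the error. The best worst-case errors are $2/9$, $1/4$, and $1/2$, depending on the type of values and range. A general justification of learning from conflicting targets therefore has to rest on a weaker property, such as the one in Proposition 3.

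## A Appendix

### A.1 Upper bounds

By Lemma 8 (i), it suffices to contract the value set $K$ inside a suitable neighborhood.

*Proof of the upper bound in Theorem 7 (ii).* Use Lemma 2 (ii) and fix $z_0=\varphi(x_0,t_0)$. For any $z=\varphi(x,t)$ and $\lambda\in[0,1]$, the set $K$ contains
$$\varphi\big(\lambda x+(1-\lambda)x_0,\ \lambda t+(1-\lambda)t_0\big)=\lambda^2z+(1-\lambda)^2z_0+\lambda(1-\lambda)\big(\varphi(x,t_0)+\varphi(x_0,t)\big).$$
The last bracket has coordinates in $[0,2]$. Hence $\lambda^2z+(1-\lambda)^2z_0+\lambda(1-\lambda)\mathbf 1$ is within $\lambda(1-\lambda)\le\frac14$ of $K$. This expression is continuous in $(z,\lambda)$ and joins $z$ to $z_0$. □

*Proof of the upper bound in Theorem 7 (i).* Write $K=f(P)$ as in Lemma 2 (i) and fix $\varepsilon>0$. Operations on vectors are coordinatewise. The affine pieces of $f$ are nonnegative, so
$$\max\big(\lambda f(x),(1-\lambda)f(x')\big)\le f(\lambda x+(1-\lambda)x')\le\lambda f(x)+(1-\lambda)f(x').\tag{1}$$

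Cover $K$ by finitely many open $\varepsilon$-balls with centers $f(x_l)$, and take a subordinate partition of unity $(\omega_l)$. The map $\xi(z):=\sum_l\omega_l(z)x_l$ is continuous, and $f(\xi(z))\le z+\varepsilon\mathbf 1$ by convexity. Set $w:=\min(f(\xi(z)),z)$. Then $0\le w\le z\le\mathbf 1$ and $\|w-f(\xi(z))\|\le\varepsilon$.

Consider the boxes
$$Q_\lambda:=\big[\max(\lambda z,(1-\lambda)w),\ \lambda z+(1-\lambda)w\big].$$
Applying (1) to a preimage of $z$ and to $\xi(z)$ shows that each $Q_\lambda$ contains a point within $\varepsilon$ of $K$. The sides of $Q_\lambda$ have length at most $\min(\lambda,1-\lambda)$. For $\lambda\ge\frac59$ and for $\lambda\le\frac13$, its center $c_\lambda$ is thus within $\frac29$ of every point of $Q_\lambda$.

We skip the remaining values of $\lambda$. Both $Q_{5/9}$ and $Q_{1/3}$ lie in the box
$$Q:=\big[(z+4w)/9,\ (5z+4w)/9\big].$$
For the lower end of $Q_{1/3}$, this follows from $\max(\frac z3,\frac{2w}3)\ge\frac13\cdot\frac z3+\frac23\cdot\frac{2w}3$. The other three inequalities follow from $w\le z$. The sides of $Q$ have length at most $\frac49$, so its center $c$ is within $\frac29$ of every point of both boxes.

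Now move $z=c_1$ along the centers to $c_{5/9}$, linearly to $c$, linearly to $c_{1/3}$, along the centers to $c_0=w$, and linearly to $f(\xi(z))$. The path depends continuously on $z$ and stays in $K^{2/9+\varepsilon}$. Finally, $f\circ\xi$ is homotopic to a constant in $K$, because $P$ is convex. □

### A.2 Spheres that survive thickening

Fix $\tau\le\frac1{10}$ with $1/\tau\in\mathbb N$. Set $c:=\tau^2$ and $k:=100/c^2$. In this section, $|\cdot|$ is the Euclidean norm.

Let $Y\subset\mathbb R^{k+1}$ be the boundary of a simplicial polytope that has its vertices on the unit sphere, the origin in its interior, and facets of diameter at most $\frac1{100}$. The convex hull of a sufficiently dense generic finite subset of the sphere has these properties.

Let $F_1,\dots,F_N$ be the vertex sets of the facets, and pick $p_i\in F_i$. Write $i\approx j$ if $F_i\cap F_j\neq\emptyset$. This includes $i=j$ and implies $|p_i-p_j|\le\frac1{50}$.

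Let $X$ be compact, $\varphi:X\to[0,1]^d$ continuous, and $K:=\varphi(X)$. Suppose that each $x\in X$ has a weight vector $a(x)\in\Delta([N])$. Given a threshold $\theta\ge\frac12$, we say that $i$ **leads** $x$ if $a_i(x)>\theta$. Each $x$ has at most one leader.

**Lemma 10** (Persistent spheres). Assume the following for some $D>0$.

(A) There is a continuous $\iota:Y\to K$ such that, whenever $y$ lies in facet $i$, we have $\iota(y)=\varphi(x)$ for some $x$ led by $i$.

(B) If $i$ leads $x$ and $\|\varphi(x)-\varphi(x')\|\le D$, then some $j\approx i$ either leads $x'$ or satisfies $\min(a_j(x),a_j(x'))\ge c$.

Then $K$ has no $\delta$-accurate $n$-ary rule for any $\delta<D/2$ and $n\ge2$.

*Proof.* We construct the map required by Lemma 8 (ii).

*Step 1: a finite complex.* Choose finitely many points $y_l\in Y$ and a partition of unity $(\omega^0_l)$ on $Y$ such that $\omega_l^0(y)>0$ implies $|y-y_l|\le\frac1{100}$ and $\|\iota(y)-\iota(y_l)\|<D/2$. Let $x_l$ be given by (A) for $y_l$.

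Extend $\{x_l\}$ to a finite set $X_0\subset X$ such that the open balls of radius $D/2$ around $\varphi(X_0)$ cover the compact set $K^\delta$. Let $R$ be the space of distributions $\omega$ on $X_0$ such that $\|\varphi(x)-\varphi(x')\|\le D$ for all $x,x'$ in the support. Weights proportional to $(D/2-\|u-\varphi(x)\|)_+$ define a continuous map $\psi:K^\delta\to R$.

We view $\omega^0(y)$ as a distribution on the points $x_l$. The supports of $\psi(\iota(y))$ and $\omega^0(y)$ both map into the ball of radius $D/2$ around $\iota(y)$. Hence $\psi\circ\iota$ and $\omega^0$ are linearly homotopic in $R$.

*Step 2: locating a distribution.* Set $p(x):=p_i$ if $i$ leads $x$, and $p(x):=0$ if $x$ has no leader. Call $x$ and $x'$ *close* if both have leaders and $|p(x)-p(x')|\le\frac1{10}$. Define the following continuous functions on $R$:
$$\ell:=\sum_x\omega_xp(x),\qquad q:=\sum_{(x,x')\text{ close}}\omega_x\omega_{x'},\qquad\bar a:=\sum_x\omega_xa(x),$$
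$$g:=\sum_j\big(\bar a_j-c^2/100\big)_+\,\langle p_j,\ell\rangle_+\,p_j.$$

Suppose that $q(\omega)\ge0.9$, and consider only points in the support of $\omega$. For some $x_0$, the set $M$ of points close to $x_0$ has $\omega(M)\ge0.9$. Therefore $|\ell-p(x_0)|\le0.1+0.1\cdot2=0.3$. In particular, $\ell\ne0$.

*Step 3: if $0.9\le q\le0.95$, then $\langle g,\ell\rangle>0$.* The ordered pairs that are not close have weight at least $0.05$. Pairs with both members outside $M$ have weight at most $0.01$. By symmetry, the pairs that are not close and have their first member in $M$ have weight at least $0.02$. So for some $x\in M$, the points $x'$ not close to $x$ have weight at least $0.02$.

Let $i$ lead $x$. No such $x'$ is led by an index $j\approx i$, since it would then be close to $x$. By (B), each of them has some $j\approx i$ with $a_j(x)\ge c$ and $a_j(x')\ge c$. At most $1/c$ indices satisfy $a_j(x)\ge c$, so a single $j\approx i$ serves a set of weight at least $0.02c$.

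This index has $\bar a_j\ge c^2/50$. It also has $|p_j-\ell|\le0.02+0.1+0.3<1$, so $\langle p_j,\ell\rangle>0$. Its term in $\langle g,\ell\rangle$ is thus positive, and all other terms are nonnegative.

*Step 4: avoiding the origin.* Fewer than $k=100/c^2$ indices have $\bar a_j>c^2/100$. So $g$ always lies in the span of at most $k$ of the vectors $p_j$. These spans are finitely many proper subspaces of $\mathbb R^{k+1}$. Fix a vector $e$ outside all of them.

Define $\rho:R\to\mathbb R^{k+1}$ to be $e$ for $q\le0.9$, $g$ for $q=0.925$, and $\ell$ for $q\ge0.95$, interpolating linearly in $q$. For $0.9\le q\le0.95$, Step 3 shows that the segment from $g$ to $\ell$ avoids $0$. The segment from $e$ to $g$ avoids $0$ because $g\neq0$ and $e$ is not a multiple of $g$. Together with Step 2, this shows that $\rho$ never vanishes.

Every $x$ in the support of $\omega^0(y)$ has a leader and satisfies $|p(x)-y|\le\frac1{50}$. Hence $q(\omega^0(y))=1$ and $|\rho(\omega^0(y))-y|\le\frac1{50}$. Since $|y|\ge0.99$, the map $\rho\circ\omega^0$ is homotopic to the inclusion $Y\to\mathbb R^{k+1}\setminus\{0\}$. By Step 1, so is $\rho\circ\psi\circ\iota$. Lemma 8 (ii) now applies to $\rho\circ\psi$. □

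Both applications of the lemma use the action set $\Omega:=\{(j,w)\mid w\in F_j\}$. For $x\in\Delta(\Omega)$, let $s(x)\in\Delta([N])$ be the distribution of $j$.

The barycentric coordinates $y_w$ of a point $y\in Y$ are continuous and do not depend on which facet containing $y$ we use. For $y$ in facet $j$, let $x^{j,y}\in\Delta(\Omega)$ give probability $y_w$ to $(j,w)$.

We verify (B) by contraposition. Suppose that $i$ leads $x$ and that $x'$ violates the conclusion of (B). Write $a:=a(x)$, $a':=a(x')$, and $J:=\{j\approx i\mid a'_j\ge\tau\}$. The set $J$ has at most $1/\tau$ elements, each with $a_j<\tau^2$. Therefore
$$a'_i<\tau,\qquad i\notin J,\qquad a(J)\le\tau,\qquad a'_j\le\theta\ \text{ for all }j\approx i.\tag{2}$$

### A.3 Best-response values

*Proof of the lower bound in Theorem 7 (i).* Take $X:=\Delta(\Omega)$, $a(x):=s(x)$, and $\theta:=\frac59$. For every $i$, every $J\subset[N]\setminus\{i\}$, and every $b\in\{0,\tau,2\tau,\dots,1\}$, define
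$$f_{i,J,b}(x):=\max\Big\{\max_j\sum_{w\in F_j}\chi(w)\,x(j,w),\ \ a_i(x)+b\sum_{j\notin J\cup\{i\}}a_j(x)\Big\},$$
where $\chi(w):=1$ for $w\in F_i$ and $\chi(w):=b$ otherwise. All coefficients lie in $[0,1]$. Let $\varphi$ list these functions, so that $K$ is the set $\mathcal V_{\rm br}$ of their folding game.

(A): At $x^{j,y}$, the first term equals $\sum_w\chi(w)y_w$. This is $1$ if $j=i$, and it is always at least $b$. The second term is $1$ if $j=i$, and at most $b$ otherwise. So $f_{i,J,b}(x^{j,y})=\sum_w\chi(w)y_w$. Thus $\iota(y):=\varphi(x^{j,y})$ is independent of $j$ and continuous.

(B): Take $x,x',i,J$ as in (2). Let $\mu:=\max_{j\in J}a'_j\le\frac59$, with $\mu:=0$ if $J$ is empty. Set $b^*:=\min(1,\frac\mu{1-\mu})$, choose a grid value $b\in[b^*-\tau,b^*]$, and let $f:=f_{i,J,b}$. Note that $b(1-\mu)\le\mu$.

At $x'$, the sum indexed by $j$ is at most:

- $\mu$, if $j\in J$;
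- $\tau$, if $j\approx i$ and $j\notin J$;
- $ba'_j\le b(1-\mu)\le\mu$, if $j\not\approx i$.

The second term is at most $\tau+b(1-\mu)$. Hence $f(x')\le\mu+\tau$.

At $x$, the second term gives $f(x)\ge a_i+b(1-a_i)-\tau\ge\frac59+\frac49b^*-2\tau$. Therefore
$$f(x)-f(x')\ge\tfrac59+\tfrac49b^*-\mu-3\tau.$$
If $\mu\ge\frac12$, then $b^*=1$, and the right side is at least $\frac49-3\tau$. Otherwise, with $u:=1-\mu$, it equals
$$u+\frac4{9u}-\frac89-3\tau\ \ge\ \frac43-\frac89-3\tau=\frac49-3\tau.$$

So (B) holds with $D=\frac49-4\tau$. Apply Lemma 10 and let $\tau\to0$. □

### A.4 History values

*Proof of the lower bound in Theorem 7 (ii).* Consider the following hidden-card game. Player 1 picks $(j,w)\in\Omega$ and player 2 guesses $j'\in[N]$. The outcome is the *hit* $w$ if $j'=j$, and the *miss* $(j,w,j')$ otherwise.

Let $X:=\Delta(\Omega)\times\Delta([N])$ and let $\varphi$ give the history values, so that $K=\mathcal V_{\rm hist}$. Take $a(x,t):=(s(x)+t)/2$ and $\theta:=\frac12$.

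(A): If player 1 uses $x^{j,y}$ and player 2 guesses $j$, the outcome is the hit $w$ with probability $y_w$. This distribution is independent of $j$ and continuous in $y$.

(B): Take two profiles and $i,J$ as in (2), with outcome distributions $\pi$ and $\pi'$. Set $A:=a'(J)$. Under the second profile, both players use the index $j$ with probability $s'_jt'_j\le(a'_j)^2$. For $j\in J$, this is at most $a'_j/2$.

If $A\le\frac12$, let $E$ consist of the hits in $F_i$ and the misses that involve $i$. The outcome lies in $E$ whenever some player uses $i$, so
$$\pi(E)\ge1-(1-s_i)(1-t_i)\ge1-(1-a_i)^2\ge\tfrac34.$$
A hit in $F_i$ requires both players to use the same $j\approx i$, so
$$\pi'(E)\le2a'_i+\sum_{j\approx i}(a'_j)^2\le2\tau+\tfrac A2+\tau\le\tfrac14+3\tau.$$

If $A>\frac12$, let $E$ consist of the misses that involve an index in $J$. Then $\pi(E)\le2a(J)\le2\tau$. Outside $E$, either neither player uses $J$, or both use the same $j\in J$. Hence
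$$\pi'(E)\ge1-(1-A)^2-\tfrac A2\ge1-\tfrac{1-A}2-\tfrac A2=\tfrac12.$$

In both cases $|\pi(E)-\pi'(E)|\ge\frac12-3\tau$. So (B) holds with $D=\frac12-4\tau$. Apply Lemma 10 and let $\tau\to0$.

*Independent hands.* It remains to obtain the same bound without a card hidden from both players. Deal the set $E$ to player 1 and an independent uniform sign $\zeta\in\{\pm1\}$ to player 2. The base utility is $\frac12+\zeta\,(\mathbf 1[\text{outcome}\in E]-\frac12)$. Its expectation is $\frac12$ whenever either player's action distribution is the same for all of their hands.

Denote the actions by $o\in\Omega$ and $j'\in[N]$. We add two side bets with a small stake $\gamma>0$, chosen together with the actions.

- With one designated hand, player 1 names $j_1,j_2$ and receives $\gamma\zeta(\mathbf 1[j'=j_1]-\mathbf 1[j'=j_2])$.
- With hand $+1$, player 2 names $E_1,E_2,o_1,o_2$ and pays $\gamma(\mathbf 1[E=E_1]-\mathbf 1[E=E_2])(\mathbf 1[o=o_1]-\mathbf 1[o=o_2])$.

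Let $x_E$ and $t_\zeta$ be the action distributions. Define the mean bets
$$\kappa:=\mathbb E[e_{j_1}-e_{j_2}],\qquad\Lambda:=\mathbb E[(e_{E_1}-e_{E_2})\otimes(e_{o_1}-e_{o_2})],$$
where the $e$'s are standard basis vectors. The vector $\kappa$ sums to zero, and so does each row and column of $\Lambda$. The expected payments are positive multiples of $\langle\kappa,t_{+1}-t_{-1}\rangle$ and $\sum_E\langle\Lambda_E,x_E\rangle$.

Call a strategy *plain* if its action distribution is the same for all hands and its mean bet is zero. A plain strategy yields exactly $\frac12$ against every opponent, so it is optimal. Every other strategy is exploitable:

- If its action distribution depends on the hand, the opponent uses one distribution for all hands and bets on the difference.
- Otherwise its mean bet is nonzero. The opponent places a zero bet and, with each hand, picks the action that is best against that mean bet. This gains a positive amount, because the bet sums to zero over the actions.

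In both cases the expected base utility stays $\frac12$. So the optimal strategies are exactly the plain ones.

Under plain strategies, the bets contribute zero at every deal. The deals $(E,+1)$ and $(E,-1)$ then have values $\pi(E)$ and $1-\pi(E)$. Rescale the utilities from $[-2\gamma,1+2\gamma]$ to $[0,1]$. Conditions (A) and (B) still hold, with $D$ divided by $1+4\gamma$. Letting $\gamma,\tau\to0$ completes the proof. □
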